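\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\eps{\varepsilon}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\Tr{{\sf Tr}}
\def\normal{{\sf N}}
\def\Ball{{\sf Ball}}
\def\Risk{{\sf Risk}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\hth{\hat\theta}
\def\ropt{r^{\rm opt}}
\newcommand\norm[1]{\lVert#1\rVert}

\begin{document}

\title{The Optimal Reward of Linear Bandits in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system must learn the tastes of a new user from few ratings.
Deshpande and Montanari modeled this task as a $p$-dimensional linear bandit with a Gaussian prior. They showed that, on short horizons $t$, the optimal reward is $t^{3/2}p^{-1/2}$ up to factors that depend on the noise level.

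We determine the leading term exactly when the arms form the unit ball or sphere. For every dimension, horizon and noise level, the optimal reward is within $O(t/\sqrt p)$ of the value of a deterministic concave program, and the order of this error cannot be improved. Solving the program for $t\le p$ gives the exact constant in front of $t^{3/2}p^{-1/2}$. The same program gives the optimal Bayes risk up to a factor $1+O(p^{-1/12})$, uniformly in the horizon and the noise. For the more general arm sets of Deshpande and Montanari, we prove bounds whose ratio does not depend on the noise.
\end{abstract}

\section{Introduction}

An item shown to a new user serves two purposes. It should please her, and her reaction should help in choosing later items. When users and items are described by many features, the interaction may end long before her tastes are known, so the early rounds matter.

Deshpande and Montanari \cite{DM13} studied this situation in the following model. The user is a vector $\theta\sim\normal(0,\id_p/p)$. At time $\ell$ the system picks an arm $x_\ell$ from a set $\cX_p$ of vectors of norm at most one, and observes
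\begin{align*}
y_\ell=\<x_\ell,\theta\>+z_\ell .
\end{align*}
The $z_\ell\sim\normal(0,\sigma^2)$ are independent of each other and of $\theta$, and $\Delta=p\sigma^2>0$ measures the noise. A policy chooses $x_\ell$ from the past observations and independent randomness, and may know the horizon $t$. Its cumulative reward and risk are
\begin{align*}
R_t=\sum_{\ell=1}^t\E\<x_\ell,\theta\>,\qquad \Risk_t=t\,\ropt-R_t,
\end{align*}
where $\ropt=\E\sup_{x\in\cX_p}\<x,\theta\>$. We write $R^*_t$ and $\Risk^*_t$ for the optimal values over all policies.

The main theorem of \cite{DM13} states that, for well spread arm sets and $1<t\le p\Delta$,
\begin{align}\label{eq:DM}
C_1\,t^{3/2}p^{-1/2}\le R_t^*\le C_2\,t^{3/2}p^{-1/2}.
\end{align}
This leaves two gaps. First, the constants are far apart. For the unit ball and $\Delta=1$ their ratio exceeds $1800$, and it diverges as $\Delta\to0$. Second, the order of magnitude says little about how to explore, because spending any fixed fraction of the effort on exploration attains it. The trade-off between learning and earning shows only in the constant.

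We close both gaps for the ball and the sphere. The idea is that, in high dimension, playing the current estimate of $\theta$ teaches almost nothing. We prove this for all adaptive policies, and it reduces the bandit to a deterministic problem of experimental design.

Section \ref{sec:results} states the results, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:design} describes the design problem, and Section \ref{sec:num} evaluates the constants. Sections \ref{sec:p1} to \ref{sec:p4} contain the proofs.

\section{Main results}\label{sec:results}

Let $\Ball(1)$ be the closed unit ball of $\reals^p$ and $\partial\Ball(1)$ the unit sphere. Put $\cF_s=\sigma(x_\ell,y_\ell:\ell\le s)$ and $\hth_s=\E(\theta|\cF_s)$. The letter $C$ denotes absolute constants. Our exact results use the following assumption.

\begin{assumption}\label{as:ball}
$\partial\Ball(1)\subseteq\cX_p\subseteq\Ball(1)$.
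\end{assumption}

For $z\ge0$ and a matrix $B\succeq0$, define
\begin{align*}
f(z)=\frac{z}{\Delta+z},\qquad N(B)=\Tr f(B),\qquad n=\min\Big(p,\frac{t}{1+\Delta}\Big).
\end{align*}
One can read $N(B)$ as the number of coordinates of $\theta$ revealed by measurements whose outer products sum to $B$. It is at most $n$ after $t$ measurements.

A \emph{design} is a sequence $u=(u_1,\dots,u_t)$ in $\Ball(1)$. We always write
\begin{align*}
b_\ell=\norm{u_\ell}^2,\qquad a_\ell=\sqrt{1-b_\ell},\qquad B_\ell=\sum_{i\le\ell}u_iu_i^\sT .
\end{align*}
The \emph{design problem} is
\begin{align}\label{eq:V}
V_t=\frac1{\sqrt p}\,\max_u\sum_{\ell=1}^t a_\ell\sqrt{N(B_{\ell-1})}.
\end{align}
It is a concave program in the eigenvalues of the $B_\ell$, and $V_t$ is of order $t\sqrt{n/p}$ for $t\ge2$ (see Section \ref{sec:design}). Algorithm \ref{alg} turns a design into a policy.

\begin{algorithm}
\caption{\textsc{DesignExplore}}\label{alg}
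\begin{algorithmic}[1]
\State \textbf{input} a design $u_1,\dots,u_t$ and a number of blocks $k\le t$.
\State Set $d=\lceil t/k\rceil$ and $s_j=\min(jd,t)$ for $0\le j\le k$.
\For{$j=1,\dots,k$}
\State Set $v_j=\hth_{s_{j-1}}/\norm{\hth_{s_{j-1}}}$, or $v_j=e_1$ if $\hth_{s_{j-1}}=0$.
\For{$s_{j-1}<\ell\le s_j$}
\State Set $w_\ell=u_\ell-\<u_\ell,v_j\>v_j$ and play $x_\ell=\sqrt{1-\norm{w_\ell}^2}\,v_j+w_\ell$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Our main result identifies the optimal reward with $V_t$.

\begin{theorem}\label{thm:main}
Let $p,t\ge1$ and $\Delta>0$. For any $\cX_p\subseteq\Ball(1)$, every policy satisfies
\begin{align*}
R_t\le V_t+44\,t\,p^{-1/2}.
\end{align*}
Under Assumption \ref{as:ball}, \textsc{DesignExplore} with a maximizer of \eqref{eq:V} and $k=\lceil\sqrt n\rceil$ achieves
\begin{align*}
R_t\ge V_t-107\,t\,p^{-1/2}.
\end{align*}
In that case $|R_t^*/V_t-1|\le Cn^{-1/2}$ for all $t\ge2$.
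\end{theorem}

On short horizons the design problem can be solved. Define
\begin{align*}
K(\Delta)=1+2\Delta+\Delta\int_0^1\frac{(\Delta-b)^2+4\Delta}{(b^2-\Delta b+2\Delta)^2}\,{\rm d}b,
\qquad C_*(\Delta)=\frac{2}{3\sqrt{K(\Delta)}} .
\end{align*}

\begin{theorem}\label{thm:const}
Let $\delta=(\lceil t/p\rceil-1)/\Delta$, which vanishes for $t\le p$. Under Assumption \ref{as:ball}, for all $p,t,\Delta$,
\begin{align*}
\frac{C_*(\Delta)}{\sqrt{1+\delta}}-\frac{108}{\sqrt t}\;\le\;\frac{R_t^*}{t^{3/2}p^{-1/2}}\;\le\; C_*(\Delta)+\frac{44}{\sqrt t}.
\end{align*}
Hence $R_t^*\sim C_*(\Delta)\,t^{3/2}p^{-1/2}$ whenever $t/(1+\Delta)\to\infty$ and either $t\le p$ or $t=o(p\Delta)$.
\end{theorem}

On very long horizons the error in Theorem \ref{thm:main} exceeds the risk. The design problem nevertheless gives the risk to leading order.

\begin{theorem}\label{thm:risk}
Under Assumption \ref{as:ball}, for all $p,t,\Delta$,
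\begin{align*}
\Big|\frac{\Risk_t^*}{t-V_t}-1\Big|\le C\,p^{-1/12}.
\end{align*}
In particular, if $p\to\infty$ and $t/(p\Delta+p/\Delta)\to\infty$, then $\Risk_t^*\sim\sqrt{pt\Delta}=\sigma p\sqrt t$.
\end{theorem}

Finally we return to the arm sets of \cite{DM13}.

\begin{assumption}[\cite{DM13}]\label{as:DM}
$\cX_p\subseteq\Ball(1)$, and there are $\kappa,\gamma>0$ and $\cX_p'\subseteq\cX_p$ with two properties.
\begin{enumerate}
\item Each $x\in\cX_p'$ is the mean of a law $\P_x$ on $\cX_p$ whose second moment matrix is $\succeq(\gamma/p)\id_p$.
\item $\max_{x\in\cX_p'}\<x,v\>\ge\kappa\norm v$ for every $v\in\reals^p$.
\end{enumerate}
\end{assumption}

Their policy \textsc{SmoothExplore} draws $x_\ell$ from $\P_x$, where $x$ maximizes $\<x,\hth_{\ell-1}\>$ over $\cX'_p$.

\begin{theorem}\label{thm:general}
Let $\Delta>0$ and $2\le t\le p(1+\Delta)$. Under Assumption \ref{as:DM}, the reward $R_t$ of \textsc{SmoothExplore} satisfies
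\begin{align*}
\frac{\kappa\gamma}{40\sqrt{\gamma+4/t}}\,\frac{t^{3/2}}{\sqrt{p(1+\Delta)}}\le R_t\le R_t^*\le\frac23\,\frac{t^{3/2}}{\sqrt{p(1+\Delta)}} .
\end{align*}
\end{theorem}

The constants in \eqref{eq:DM} are $C_2=2/(3\sqrt\Delta)$ and $C_1=\kappa\gamma\sqrt\Delta/(96(1+\Delta)\alpha)$, where $\alpha>1$ is a logarithmic factor. Taking traces shows that $\gamma\le1$. Thus Theorem \ref{thm:general} improves both constants, and it holds on a longer range of horizons. We do not determine the exact constant for general arm sets.

Here is the reason for Theorem \ref{thm:main}. Record the estimate $\hth$ at $k$ equally spaced times, and let $W$ be the span of the records. An arm earns its reward through its component in $W$. Measurements inside $W$, however precise, reveal at most $k$ coordinates of $\theta$. If $k\ll n$, almost all learning therefore comes from the components $u_\ell$ orthogonal to $W$. These leave a length $a_\ell$ for earning, and the reward per unit length is $\norm{\hth}\approx\sqrt{N/p}$. Using only $k$ records costs a relative error $1/k$, and neglecting $k$ coordinates costs $k/n$. The two balance at $k=\sqrt n$.

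\section{Related work}\label{sec:related}

Confidence-set policies \cite{DHK08,AYPS11} have regret of order $p\sqrt t$ up to logarithms at unit noise. Rusmevichientong and Tsitsiklis \cite{RT10} proved that this is the exact order on the sphere. Zhang, Hadiji and Combes \cite{ZHC25} found the minimax regret on ellipsoids up to universal constants, including the dependence on $\sigma$ and $\norm\theta$. For Gaussian priors, Zhu, Duchi and Van Roy \cite{ZDV26} showed that Thompson sampling has risk $\tilde O(\sigma p\sqrt t+p)$ in our normalization. They also gave a lower bound with leading term $\sqrt{2/\pi}\,(p-1)\sigma\sqrt t$. A lower bound $\sqrt{pt\Delta}-p\Delta/2$ is stated in \cite[Theorem 3]{DM13}. Theorem \ref{thm:risk} shows that its leading constant is attained in high dimension.

These upper and lower bounds differ by constant or logarithmic factors. For $t\ll p(1+\Delta)$ the risk on the ball is close to $t\,\ropt$, so knowing it up to such factors does not determine the reward. Other work on short horizons, such as \cite{HLW20}, assumes that $\theta$ is sparse.

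The closest exact result is due to Singhvi, Zou and Bhattacharjee \cite{SZB26}. They compute the optimal Bayes risk for $t$ proportional to $p$ when each round offers a fresh pool of Gaussian arms. In that model all policies learn at the same rate to leading order, and the greedy policy is asymptotically optimal. With a fixed ball of arms the policy controls how much is learned, and must pay for it. To our knowledge, the leading term was not known in this case.

Several of our tools are borrowed. The lower bound of \cite{RT10} projects the arms orthogonally to the final estimate $\hth_t$. Lemma \ref{lem:up} does this for many estimates at once, and Section \ref{sec:risklow} adapts their argument directly. Adding an orthogonal perturbation to the greedy arm is the idea of the policy \textsc{BallExplore} of \cite{DM13}. The second moment recursion in Section \ref{sec:p4} is also theirs. Rare updates of the estimate appear in \cite{AYPS11}. Lemma \ref{lem:mart} refines a variance bound used in \cite{SZB26}. The description of vector sequences by interlacing spectra is taken from frame theory \cite{CFM13}.

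\section{On the design problem}\label{sec:design}

The statements of this section are proved in Appendix \ref{app}. The first shows that $V_t$ and an optimal design can be found by convex optimization.

\begin{proposition}\label{prop:concave}
$\sqrt p\,V_t$ is the maximum of the concave function
\begin{align*}
\sum_{\ell=1}^t\Big[\Big(1-\sum_{j=1}^p(\lambda_{\ell,j}-\lambda_{\ell-1,j})\Big)\sum_{j=1}^pf(\lambda_{\ell-1,j})\Big]^{1/2}
\end{align*}
over the polytope given by $\lambda_{0,j}=\lambda_{\ell,p+1}=0$, $\lambda_{\ell,j+1}\le\lambda_{\ell-1,j}\le\lambda_{\ell,j}$ and $\sum_j(\lambda_{\ell,j}-\lambda_{\ell-1,j})\le1$.
\end{proposition}

The next gives the size of $V_t$ and of $t-V_t$. Put $\Lambda=p+\sqrt{pt\Delta}$.

\begin{proposition}\label{prop:size}
\begin{enumerate}
\item[(a)] For $t\ge2$, $\frac15t\sqrt{n/p}\le V_t\le t\sqrt{n/p}$.
\item[(b)] For $t\ge p(1+\Delta)$, $\Lambda/6\le t-V_t\le2\Lambda$.
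\item[(c)] If $t/(p\Delta+p/\Delta)\to\infty$, then $t-V_t\sim\sqrt{pt\Delta}$.
\item[(d)] For fixed $\tau,\Delta>0$, the ratio $V_{\lfloor\tau p\rfloor}/p$ converges as $p\to\infty$ to its supremum over $p$.
\end{enumerate}
\end{proposition}

By Theorem \ref{thm:main}, the limit in (d) is also the limit of $R^*_{\lfloor\tau p\rfloor}/p$. It equals $C_*(\Delta)\tau^{3/2}$ for $\tau\le1$. We have no closed form for general $\tau$.

Lastly, the error in Theorem \ref{thm:main} has the best order that holds uniformly in $\Delta$. The example also shows that $R_t^*/V_t$ need not tend to one if $n$ stays bounded.

\begin{proposition}\label{prop:sharp}
Let $\Delta=2t$. Under Assumption \ref{as:ball}, $R_t^*\ge V_t+t/(200\sqrt p)$ for every $p$ and all $t\ge C$.
\end{proposition}

\section{Numerical values}\label{sec:num}

At $\Delta=1$, integration gives
\begin{align*}
K(1)=\frac{47}{14}+\frac{48}{7\sqrt7}\arctan\frac1{\sqrt7}\approx4.294,\qquad C_*(1)\approx0.322 .
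\end{align*}
For the unit ball, \cite{DM13} takes $\kappa=1/\sqrt3$ and $\gamma=2/3$, which places this constant between $0.00036$ and $0.667$. At the extremes, $K(\Delta)\to1$ as $\Delta\to0$, and $K(\Delta)/\Delta\to5/2$ as $\Delta\to\infty$.

The design built in Section \ref{sec:p2} starts with pure exploration and lowers $b_\ell$ gradually to zero. It only exploits during the last fraction $\Delta/K(\Delta)$ of the horizon. This fraction is about $23\%$ at $\Delta=1$, and tends to $40\%$ for large noise.

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

Put $S(B)=\Delta(\Delta\id+B)^{-1}=\id-f(B)$. For a given policy, let $A_s=\sum_{\ell\le s}x_\ell x_\ell^\sT$ and $m_s=\sqrt p\,\hth_s$. By Bayes' formula, the law of $\sqrt p\,\theta$ given $\cF_s$ is $\normal(m_s,S(A_s))$.

The Sherman--Morrison formula and $0\preceq S(B)\preceq\id$ give
\begin{align}\label{eq:incr}
0\le N(B+xx^\sT)-N(B)=\frac{x^\sT S(B)^2x}{\Delta+x^\sT S(B)x}\le f(\norm x^2).
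\end{align}
So $N(A_s)$ and $N(B_s)$ are nondecreasing in $s$ and at most $\min(p,s/(1+\Delta))$.

We list eigenvalues in decreasing order, with $\lambda_j=0$ for $j>p$. Let $A\succeq0$ and let $P$ be an orthogonal projection of corank at most $k$. Cauchy's interlacing theorem gives
\begin{align}\label{eq:interlace}
\lambda_{j+k}(A)\le\lambda_j(PAP)\le\lambda_j(A),\quad\text{hence}\quad N(A)-k\le N(PAP)\le N(A).
\end{align}
By the Schur complement formula, a diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Therefore
\begin{align}\label{eq:schur}
\Tr\,PS(A)\ge\Tr\,PS(PAP),\quad\text{equivalently}\quad \Tr\,Pf(A)\le N(PAP).
\end{align}

The length of $m_s$ is essentially determined by $A_s$.

\begin{lemma}\label{lem:mart}
Under any policy, $M_s=\norm{m_s}^2-N(A_s)$ is a martingale with $M_0=0$ and $\E M_s^2\le4\,\E N(A_s)$. Consequently $G=\lceil\max_{s\le t}|M_s|\rceil$ satisfies $\E G\le1+4\sqrt n$.
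\end{lemma}

\begin{proof}
We have $M_s=\E(p\norm\theta^2|\cF_s)-p$, which is a martingale. With $S=S(A_s)$,
\begin{align*}
{\rm Var}(p\norm\theta^2|\cF_s)=2\Tr S^2+4m_s^\sT Sm_s\ge2\Tr\big[(\id-f(A_s))^2\big]\ge2p-4N(A_s).
\end{align*}
Since ${\rm Var}(p\norm\theta^2)=2p$, the law of total variance gives the bound on $\E M_s^2$. The last claim follows from Doob's $L^2$ inequality.
\end{proof}

In particular, every policy satisfies
\begin{align}\label{eq:trivial}
\sqrt p\,\E\<x_\ell,\theta\>=\E\<x_\ell,m_{\ell-1}\>\le\sqrt{\E N(A_{\ell-1})}\le\min\Big(p,\frac{\ell-1}{1+\Delta}\Big)^{1/2}.
\end{align}

For a design $u$ and $h\in\reals$, define
\begin{align*}
U(u;h)=\sum_{\ell=1}^ta_\ell\sqrt{(N(B_{\ell-1})+h)_+},\qquad U^*=\max_uU(u;0)=\sqrt p\,V_t .
\end{align*}
The following lemma, proved in Section \ref{sec:stab}, bounds the value of $h$ free coordinates.

\begin{lemma}[Stability]\label{lem:stab}
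Let $h\ge1$ be an integer. Every design satisfies $U(u;h)\le U^*+6ht/\sqrt n$. Every maximizer of \eqref{eq:V} satisfies $U(u;-h)\ge U^*-15ht/\sqrt n$.
\end{lemma}

Given $k\le t$, take $d$ and $s_j$ as in Algorithm \ref{alg}. For $s_{j-1}<\ell\le s_j$ write $\ell^-=s_{j-1}$ and $\ell^+=s_j$, so that $\ell^-\le\ell-1<\ell^+$. For any design and any $h$, the sequence $g_s=\sqrt{(N(B_s)+h)_+}$ is nondecreasing. Telescoping over blocks gives
\begin{align}\label{eq:shift}
\sum_{\ell=1}^t(g_{\ell^+}-g_{\ell^-})\le d\,(g_t-g_0)\le d\sqrt n .
\end{align}

\subsection{Upper bound on reward}

\begin{lemma}\label{lem:up}
Fix a policy and $k\le t$. Let $P$ be a random orthogonal projection of corank at most $k'$ with $Pm_{s_j}=0$ for $1\le j\le k$. Then the random design $u_\ell=Px_\ell$ satisfies
\begin{align*}
\sqrt p\,R_t\le\E\,U(u;k'+G)+d\sqrt n .
\end{align*}
\end{lemma}

\begin{proof}
Since $x_\ell$ is $\cF_{\ell^+}$-measurable, $\sqrt p\,\E\<x_\ell,\theta\>=\E\<x_\ell,m_{\ell^+}\>$. The remaining steps hold on each sample path, so $P$ may depend on the future. From $Pm_{\ell^+}=0$ we get
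\begin{align*}
\<x_\ell,m_{\ell^+}\>\le\norm{(\id-P)x_\ell}\,\norm{m_{\ell^+}}\le a_\ell\norm{m_{\ell^+}}.
\end{align*}
As $B_s=PA_sP$, \eqref{eq:interlace} gives $\norm{m_s}^2\le N(B_s)+k'+G$. Sum over $\ell$, and use \eqref{eq:shift} to replace $\ell^+$ by $\ell-1$.
\end{proof}

If $n<1$, the upper bound of the theorem follows from \eqref{eq:trivial}. Otherwise take $k=\lceil\sqrt n\rceil$, for which
\begin{align}\label{eq:params}
\E(k+G)\le7\sqrt n,\qquad d\sqrt n\le2t .
\end{align}
Let $P$ project orthogonally to $m_{s_1},\dots,m_{s_k}$. Apply Lemma \ref{lem:up} with $k'=k$, and then Lemma \ref{lem:stab} on each sample path. This gives $\sqrt p\,R_t\le U^*+42t+2t$.

\subsection{Lower bound on reward}

\begin{lemma}\label{lem:low}
For any design $u$ and $k\le t$, \textsc{DesignExplore} has $R_t\ge0$ and
\begin{align*}
\sqrt p\,R_t\ge\E\,U(u;-k-G)-d\sqrt n .
\end{align*}
Moreover $\lambda_j(A_s)\ge\lambda_{j+k}(B_s)$ for all $j$ and $s\le t$.
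\end{lemma}

\begin{proof}
Let $P$ project orthogonally to $v_1,\dots,v_k$. Then $Px_\ell=Pu_\ell$, so $PA_sP=PB_sP$. Applying \eqref{eq:interlace} to both matrices gives the eigenvalue bound and $N(A_s)\ge N(B_s)-k$. Hence $\norm{m_s}^2\ge N(B_s)-k-G$.

The arm $x_\ell$ is $\cF_{\ell^-}$-measurable, and $\norm{w_\ell}\le\norm{u_\ell}$. Therefore
\begin{align*}
\sqrt p\,\E\<x_\ell,\theta\>=\E\<x_\ell,m_{\ell^-}\>\ge a_\ell\,\E\norm{m_{\ell^-}}.
\end{align*}
Sum over $\ell$ and use \eqref{eq:shift}.
\end{proof}

If $n<1$, then $V_t\le t/\sqrt p$ and $R_t\ge0$ suffices. Otherwise Lemmas \ref{lem:low} and \ref{lem:stab} with \eqref{eq:params} give $\sqrt p\,R_t\ge U^*-105t-2t$. The bound on $R_t^*/V_t$ follows from Proposition \ref{prop:size}(a).

\subsection{Proof of Lemma \ref{lem:stab}}\label{sec:stab}

If $h\ge n$, then $U(u;h)\le U(u;0)+t\sqrt h\le U^*+ht/\sqrt n$. Suppose $h<n$. We will acquire the free coordinates in extra dimensions, and then return to dimension $p$ at random.

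Let $r=\lceil\Delta\rceil$, so that $f(r)\ge1/2$. In $\reals^p\oplus\reals^{2h}$, list each of the $2h$ new basis vectors $r$ times, and then list $u_1,u_2,\dots$. Keep the first $t$ vectors. Apply to them the projection $P$ onto $p$ of the $p+2h$ coordinates, chosen uniformly at random. This gives a design $u'$ in a copy of $\reals^p$.

Fix $\ell\le t-2hr$. The vector of $u'$ in position $2hr+\ell$ has norm at most $\norm{u_\ell}$. By \eqref{eq:schur}, the vectors before it satisfy
\begin{align*}
N\big(P(B_{\ell-1}\oplus r\id)P\big)\ge X_\ell:=\Tr\,P\big(f(B_{\ell-1})\oplus\tfrac12\id\big).
\end{align*}
We have $0\le X_\ell\le N(B_{\ell-1})+h$ and $\E X_\ell=\frac{p}{p+2h}(N(B_{\ell-1})+h)$. Thus
\begin{align*}
\E\sqrt{X_\ell}\ge\frac{\E X_\ell}{\sqrt{N(B_{\ell-1})+h}}\ge\Big(1-\frac{2h}p\Big)\sqrt{N(B_{\ell-1})+h}.
\end{align*}
Each term of $U(u;h)$ is at most $\sqrt{2n}$, and at most $2hr$ terms were dropped. Since $p\ge n$ and $r\le1+\Delta\le t/n$,
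\begin{align*}
U^*\ge\E\,U(u';0)\ge U(u;h)-\sqrt{2n}\Big(\frac{2ht}p+2hr\Big)\ge U(u;h)-\frac{4\sqrt2\,ht}{\sqrt n}.
\end{align*}
This proves the first claim.

For the second, separating the cases $z\ge h$ and $0\le z<h$ shows that
\begin{align*}
\sqrt z-\sqrt{(z-h)_+}\le\frac{h}{\sqrt{\max(z,h)}}\le(1+\sqrt2)\big(\sqrt{z+h}-\sqrt z\big).
\end{align*}
So a maximizer satisfies $U^*-U(u;-h)\le\frac52\,(U(u;h)-U^*)\le15ht/\sqrt n$. \qed

\section{Proof of Theorem \ref{thm:const}}\label{sec:p2}

Write $K=K(\Delta)$. By Theorem \ref{thm:main} it suffices to show
\begin{align}\label{eq:Ubounds}
\frac{C_*(\Delta)}{\sqrt{1+\delta}}\,t^{3/2}-\sqrt t\le U^*\le C_*(\Delta)\,t^{3/2}.
\end{align}
For $x\in[0,1]$ define
\begin{align*}
\psi(x)=\inf_{0<b\le1}\frac{1-\sqrt{(1-b)x}}{f(b)} .
\end{align*}
This function is nonnegative and nonincreasing. It is the least reward forgone per unit of information, once a fraction $x$ of the final information is in hand.

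\begin{lemma}\label{lem:psi}
There is a continuous decreasing bijection $b(\cdot)$ of $[0,1]$ such that $b(x)$ attains the infimum for $0<x<1$. Moreover
\begin{align*}
\int_0^1\frac{{\rm d}x}{f(b(x))}=K-\Delta,\qquad\int_0^1\psi(x)\,{\rm d}x=\frac K3 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\phi(b)=4\Delta^2(1-b)/(b^2-\Delta b+2\Delta)^2$. Then $\phi(0)=1$ and $\phi(1)=0$. On $(0,1)$ the derivative $\phi'$ has the sign of $-b(\Delta+4-3b)$, which is negative. The ratio defining $\psi$ has $b$-derivative
\begin{align*}
\frac{\Delta}{b^2}\Big(\sqrt{x/\phi(b)}-1\Big),
\end{align*}
so its minimizer is $b(x)=\phi^{-1}(x)$. Writing $1/b(x)=1+\int_{b(x)}^1b^{-2}{\rm d}b$ and exchanging integrals,
\begin{align*}
\int_0^1\frac{{\rm d}x}{f(b(x))}=1+\Delta+\Delta\int_0^1\frac{1-\phi(b)}{b^2}\,{\rm d}b=K-\Delta .
\end{align*}
Differentiating at the minimizer gives $\psi'(x)=-\sqrt{1-b(x)}/(2\sqrt x\,f(b(x)))$. Hence
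\begin{align*}
\frac1{f(b(x))}=\psi-2x\psi'=3\psi-2(x\psi)'.
\end{align*}
As $x\uparrow1$, $\psi(x)$ decreases to $\inf_b(\Delta+b)/(1+\sqrt{1-b})=\Delta/2$. Integration gives $K-\Delta=3\int_0^1\psi-\Delta$.
\end{proof}

\subsection{Upper bound on the design value}

Fix a nonzero design, and put $N_\ell=N(B_\ell)$ and $Q=N_t$. The definition of $\psi$ and \eqref{eq:incr} give
\begin{align*}
1-a_\ell\sqrt{N_{\ell-1}/Q}\ge f(b_\ell)\,\psi(N_{\ell-1}/Q)\ge(N_\ell-N_{\ell-1})\,\psi(N_{\ell-1}/Q).
\end{align*}
Since $\psi$ is nonincreasing, the right sides sum to at least $Q\int_0^1\psi=QK/3$. So $U(u;0)\le t\sqrt Q-KQ^{3/2}/3$. This expression is largest at $Q=t/K$, where it equals $C_*(\Delta)t^{3/2}$.

\subsection{Lower bound on the design value}

Now let $Q=t/K$. For $0\le s\le Q(K-\Delta)$ define $\xi(s)\in[0,1]$ by
\begin{align*}
s=Q\int_0^{\xi(s)}\frac{{\rm d}x}{f(b(x))},
\end{align*}
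and set $\xi(s)=1$ for larger $s$. Then $\beta(s)=b(\xi(s))$ is nonincreasing, and $Q\xi(s)=\int_0^sf(\beta)$. The function $F=\sqrt{(1-\beta)Q\xi}$ increases from $0$ to $\sqrt Q$. Changing variables to $x=\xi(s)$,
\begin{align*}
\int_0^tF(s)\,{\rm d}s=t\sqrt Q-Q^{3/2}\int_0^1\psi=C_*(\Delta)\,t^{3/2}.
\end{align*}

Take $b_\ell=\beta(\ell-1)$, and let the directions of the $u_\ell$ cycle through $e_1,\dots,e_p$. For $i\le\ell$, the diagonal entry of $B_\ell$ to which $u_i$ contributes is at most $b_i+\lceil t/p\rceil-1=b_i+\delta\Delta$. Therefore
\begin{align*}
N(B_\ell)\ge\sum_{i\le\ell}\frac{b_i}{(1+\delta)\Delta+b_i}\ge\frac1{1+\delta}\sum_{i\le\ell}f(b_i)\ge\frac{Q\xi(\ell)}{1+\delta}.
\end{align*}
It follows that $\sqrt{1+\delta}\;U(u;0)\ge\sum_{\ell=0}^{t-1}F(\ell)\ge\int_0^tF-\sqrt Q$. Since $Q\le t$, this proves \eqref{eq:Ubounds}.

The last sentence of the theorem follows because $K=3\int_0^1\psi\le3\psi(0)=3(1+\Delta)$. \qed

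\section{Proof of Theorem \ref{thm:risk}}\label{sec:p3}

Write $\cE(B)=1-N(B)/p=\Tr\,S(B)/p$, and let $L=t-V_t$. Then
\begin{align*}
L=\min_u\sum_{\ell=1}^tc_\ell(u),\qquad c_\ell(u)=1-\sqrt{(1-b_\ell)(1-\cE(B_{\ell-1}))}.
\end{align*}
Let $\chi(y)=1-\sqrt{1-y}$ on $[0,1]$. We will use the elementary bounds
\begin{align}\label{eq:cost}
\frac{b_\ell+\cE(B_{\ell-1})}2\le c_\ell(u)\le\chi(b_\ell)+\chi(\cE(B_{\ell-1})),\qquad\chi(y)\le\frac{y(1+y)}2\le y .
\end{align}
Here $\ropt=\E\norm\theta$, and $0\le1-\ropt\le\E|\norm\theta-1|\le\E|\norm\theta^2-1|\le\sqrt{2/p}$. So Theorem \ref{thm:main} gives
\begin{align}\label{eq:additive}
|\Risk_t^*-L|\le Ct/\sqrt p .
\end{align}

We first dispose of three easy cases. If $t\le p(1+\Delta)$, then \eqref{eq:Ubounds} and $K\ge1+\Delta$ give $L\ge t/3$, and \eqref{eq:additive} suffices. Assume from now on that $t>p(1+\Delta)$, and set
\begin{align*}
\eps=p^{-1/12},\qquad T=\lceil\Lambda/\eps^2\rceil,\qquad k=\lceil\sqrt p\,\rceil,\qquad r=\big\lceil\sqrt{t\Delta/p}\,\big\rceil .
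\end{align*}
Note that
\begin{align}\label{eq:r}
pr+t\Delta/r\le2\Lambda,\qquad\Delta/r\le1 .
\end{align}
By Proposition \ref{prop:size}(b), our goal is $|\Risk_t^*-L|\le C\eps\Lambda$.

Next, consider playing each basis vector $r$ times and then the direction of the resulting estimate. That estimate has the law of $\sqrt{f(r)}\,\theta$, so $0\le\Risk_t^*\le pr+t\Delta/r\le2\Lambda$. This settles the case $\eps>1/5$. Finally, \eqref{eq:additive} settles the case $t\le3T$. So assume $\eps\le1/5$ and $t>3T$.

We will apply Lemmas \ref{lem:up} and \ref{lem:low} on horizons between $T$ and $2T$, with the present $k$ and with $k'=k+1$. On such horizons
\begin{align*}
|U(u;h)-U(u;0)|\le2T\sqrt{|h|},\qquad\E\sqrt{k+1+G}\le Cp^{1/4},\qquad d\sqrt p\le4T .
\end{align*}
Hence both lemmas compare the reward with $\E\sum_\ell(1-c_\ell(u))$, with an error at most
\begin{align}\label{eq:crude}
CTp^{-1/4}\le C\eps\Lambda .
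\end{align}

To handle later times, we relax the design problem. For a design $u$ of length $T$ and a matrix $D\succeq0$, put
\begin{align*}
J(u,D)=\sum_{\ell\le T}c_\ell(u)+\frac12\Tr D+\frac{t-T}2\,\cE(B_T+D),\qquad J^*=\min_{u,D}J(u,D).
\end{align*}

\begin{lemma}[Exploration can stop early]\label{lem:stop}
We have $J^*\le L$. There are $T'\in[T,2T]$ and a design $u$ of length $t$ with $u_\ell=0$ for $\ell>T'$, such that
\begin{align*}
\cE(B_{T'})\le4\eps^2,\qquad L\le\sum_{\ell\le t}c_\ell(u)\le J^*+C\eps\Lambda .
\end{align*}
\end{lemma}

\begin{proof}
For the first claim, take an optimal design of length $t$, set $D=B_t-B_T$, and use the lower bound in \eqref{eq:cost} for $\ell>T$.

Now let $(u,D)$ minimize $J$. From $J^*\le2\Lambda$ and \eqref{eq:cost} we get $\Tr D\le4\Lambda$ and $\cE(B_T)\le4\Lambda/T\le4\eps^2$. Split each positive eigenvalue $\lambda$ of $D$ into $\lceil\lambda/\eps\rceil$ equal parts. This writes $D=\sum_{T<\ell\le T'}u_\ell u_\ell^\sT$ with $b_\ell\le\eps$ and
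\begin{align*}
T'-T\le p+4\Lambda/\eps\le5\Lambda/\eps\le T .
\end{align*}
Set $u_\ell=0$ afterwards. By \eqref{eq:cost},
\begin{align*}
\sum_{\ell>T}c_\ell(u)\le\frac{1+\eps}2\Tr D+4\eps^2(T'-T)+(1+4\eps^2)\frac{t-T}2\,\cE(B_T+D).
\end{align*}
The total cost is thus at most $(1+\eps)J^*+20\eps\Lambda$.
\end{proof}

\subsection{Lower bound on risk}\label{sec:risklow}

Fix a policy, and divide $\{1,\dots,T\}$ into $k$ blocks. Let $P$ project orthogonally to $m_{s_1},\dots,m_{s_k}$ and $m_t$, and set $u_\ell=Px_\ell$ for all $\ell\le t$. By Lemma \ref{lem:up} and \eqref{eq:crude},
\begin{align}\label{eq:early}
\Risk_T\ge\E\sum_{\ell\le T}c_\ell(u)-C\eps\Lambda .
\end{align}
For $\ell>T$ we use
\begin{align}\label{eq:RT}
\norm\theta-\<x_\ell,\theta\>\ge\frac{\norm\theta}2\Big\lVert P\Big(x_\ell-\frac\theta{\norm\theta}\Big)\Big\rVert^2=\frac{\norm\theta\,b_\ell}2-\<u_\ell,\theta\>+\frac{Y}{2\norm\theta},
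\end{align}
where $Y=\norm{P\theta}^2$.

Write $\E_t$ for expectation given $\cF_t$. Put $\rho=\E_t\norm\theta$ and $\cE_\perp=\E_tY$. The projection $P$ is $\cF_t$-measurable, and given $\cF_t$ the vector $P\theta$ is a centered Gaussian. Hence $\E_t\<u_\ell,\theta\>=0$ and $\cE_\perp=\Tr\,PS(A_t)/p$, and the conditional variance of $Y$ is at most $2\cE_\perp^2$. The conditional variance of $\norm\theta$ is at most $1/p$ by the Gaussian Poincar\'e inequality. Two uses of Cauchy--Schwarz now give
\begin{align*}
\E_t(Y\norm\theta)\le\cE_\perp\big(\rho+\sqrt{2/p}\big),\qquad\E_t\frac{Y}{\norm\theta}\ge\frac{\cE_\perp}{\rho+\sqrt{2/p}} .
\end{align*}
Combining this with \eqref{eq:early} and \eqref{eq:RT}, we obtain $\Risk_t\ge\E(\omega X)-C\eps\Lambda$, where
\begin{align*}
\omega=\min\Big(1,\rho,\frac1{\rho+\sqrt{2/p}}\Big),\qquad X=\sum_{\ell\le T}c_\ell(u)+\frac12\sum_{\ell>T}b_\ell+\frac{t-T}2\,\cE_\perp .
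\end{align*}
Since $\omega\ge1-|\rho-1|-\sqrt{2/p}$, we have $\E\omega\ge1-3/\sqrt p$.

To bound $X$, take $D=B_t-B_T+r(\id-P)$. Then $B_T+D=PA_tP+r(\id-P)$, and \eqref{eq:schur} gives $\cE(B_T+D)\le\cE_\perp+(k+1)\Delta/(pr)$. By \eqref{eq:r}, on every sample path
\begin{align*}
J^*\le J(u,D)\le X+(k+1)\Lambda/p .
\end{align*}
Therefore $\Risk_t\ge J^*-C\eps\Lambda$, and Lemma \ref{lem:stop} yields $\Risk_t\ge L-C\eps\Lambda$.

\subsection{Upper bound on risk}

Take $u$ and $T'$ from Lemma \ref{lem:stop}. The policy has three phases.

First, run \textsc{DesignExplore} on $u_1,\dots,u_{T'}$ with $k$ blocks. By Lemma \ref{lem:low} and \eqref{eq:crude}, the risk of this phase is at most $\sum_{\ell\le T'}c_\ell(u)+C\eps\Lambda$.

Second, take orthonormal eigenvectors for the $k$ smallest eigenvalues of $A_{T'}$, and play each $r$ times. This takes $kr\le2k\Lambda/p\le T$ steps and adds risk at most $2kr\le C\eps\Lambda$. Put $s=T'+kr<t$. The eigenvalue bound of Lemma \ref{lem:low} gives, on every sample path,
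\begin{align*}
\cE(A_s)\le\bar\cE:=\cE(B_{T'})+\frac{k\Delta}{pr}\le C\eps^2 .
\end{align*}

Third, play $\hth_s/\norm{\hth_s}$ until time $t$. Let $Z=\E(\norm\theta^2|\cF_s)=\norm{\hth_s}^2+\cE(A_s)$. The risk of each step is
\begin{align*}
\E\norm\theta-\E\norm{\hth_s}\le\E\Big[\sqrt Z\,\chi\Big(\frac{\cE(A_s)}Z\Big)\Big]\le\frac{\bar\cE}2\,\E Z^{-1/2}+\frac{\bar\cE^2}2\,\E Z^{-3/2}.
\end{align*}
By Jensen's inequality, $\E Z^{-1/2}\le\E\norm\theta^{-1}\le\sqrt{p/(p-2)}$ and $\E Z^{-3/2}\le\E\norm\theta^{-3}\le C$. So each step has risk at most $(1+C\eps^2)\bar\cE/2$. By \eqref{eq:cost} and \eqref{eq:r},
\begin{align*}
(t-T')\,\bar\cE/2\le\sum_{\ell>T'}c_\ell(u)+k\Lambda/p\le C\Lambda .
\end{align*}
Adding the three phases gives $\Risk_t\le\sum_{\ell\le t}c_\ell(u)+C\eps\Lambda\le L+C\eps\Lambda$.

The last sentence of the theorem follows from Proposition \ref{prop:size}(c). \qed

\section{Proof of Theorem \ref{thm:general}}\label{sec:p4}

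Summing \eqref{eq:trivial} gives the upper bound. For the lower bound, Assumption \ref{as:DM} gives $\sqrt p\,\E\<x_{s+1},\theta\>\ge\kappa\,\E\norm{m_s}$. Fix $1\le s<t$, write $N_\ell=N(A_\ell)$, and put
\begin{align*}
\eta=\frac1{1+\Delta},\qquad\nu=\frac{\gamma\eta s}4\le\frac p4,\qquad\bar\nu=\nu+\eta .
\end{align*}
Let $\tau$ be the smaller of $s$ and the first time at which $N_\ell\ge\nu$. By \eqref{eq:incr}, $N_\tau\le\bar\nu$, and on the event $\ell<\tau$,
\begin{align*}
\E(N_{\ell+1}-N_\ell|\cF_\ell)\ge\frac{\eta\gamma}p\Tr\big[S(A_\ell)^2\big]\ge\eta\gamma\Big(1-\frac{N_\ell}p\Big)^2\ge\frac{\eta\gamma}2 .
\end{align*}
Thus $\E N_\tau\ge\eta\gamma\,\E\tau/2\ge2\nu\,\P(\tau=s)$. Also $\E N_\tau\ge\nu\,\P(\tau<s)$. With Lemma \ref{lem:mart}, these give $\E\norm{m_\tau}^2=\E N_\tau\ge\nu/2$.

Next we bound the fourth moment. Given $\cF_\ell$ and $x_{\ell+1}$, the increment $m_{\ell+1}-m_\ell$ is a centered Gaussian. Its covariance $S(A_\ell)-S(A_{\ell+1})$ has rank at most one and trace $\zeta=N_{\ell+1}-N_\ell$. So $\norm{m_\ell}^2$ grows by $\zeta$ in conditional mean, and $\norm{m_\ell}^4$ grows by at most $6\zeta\norm{m_\ell}^2+3\zeta^2$. The process
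\begin{align*}
\norm{m_\ell}^4+6\norm{m_\ell}^2(\bar\nu-N_\ell)-6\bar\nu N_\ell
\end{align*}
therefore has conditional drift at most $-3\zeta^2-6\zeta N_\ell\le0$. Stopping it at $\tau$ gives $\E\norm{m_\tau}^4\le6\bar\nu\,\E N_\tau$.

Since $\norm{m_\ell}$ is a submartingale, H\"older's inequality now gives
\begin{align*}
\E\norm{m_s}\ge\E\norm{m_\tau}\ge\frac{(\E\norm{m_\tau}^2)^{3/2}}{(\E\norm{m_\tau}^4)^{1/2}}\ge\frac{\nu}{\sqrt{24\bar\nu}}\ge\frac{\gamma s\sqrt\eta}{\sqrt{96(\gamma t+4)}} .
\end{align*}
The theorem follows from $\sum_{s<t}s\ge t^2/4$ and $4\sqrt{96}<40$. \qed

\appendix

\section{Properties of the design problem}\label{app}

\subsection{Proof of Proposition \ref{prop:concave}}

We use a classical fact; see \cite[Section 2]{CFM13} for an explicit construction. Let $B$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Then $(\lambda'_j)$ is the ordered spectrum of $B+xx^\sT$ for some $x$ if and only if
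\begin{align*}
\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\dots\ge\lambda_p'\ge\lambda_p .
\end{align*}
Taking traces gives $\norm x^2=\sum_j(\lambda_j'-\lambda_j)$. So the polytope consists exactly of the arrays $\lambda_j(B_\ell)$ of designs. Each summand is the geometric mean of two nonnegative concave functions, and hence is concave.

\subsection{Proof of Proposition \ref{prop:size}}

(a) The upper bound follows from $N(B_\ell)\le n$. For the lower bound, cycle through $e_1,\dots,e_p$ for $s=\lfloor t/2\rfloor\ge t/3$ steps, and then use $u_\ell=0$. We have $N(B_s)\ge s/(1+\Delta+s/p)\ge n/6$. Hence $U^*\ge(t/2)\sqrt{n/6}\ge t\sqrt n/5$.

(b) We use $L$, $\cE$, $\chi$ and $r$ as defined in Section \ref{sec:p3}. Listing each basis vector $r$ times and then zeros costs at most $pr+t\Delta/r\le2\Lambda$.

Conversely, $\cE(B_{\ell-1})\ge1-(\ell-1)/p$, so \eqref{eq:cost} and $t\ge p$ give $L\ge p/4$. Further, put $y=p\Delta+\Tr B_t$. Jensen's inequality gives $\cE(B_{\ell-1})\ge p\Delta/y$. By \eqref{eq:cost}, every design costs at least
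\begin{align}\label{eq:Llow}
\frac12\Big(y-p\Delta+\frac{pt\Delta}y\Big)\ge\sqrt{pt\Delta}-\frac{p\Delta}2 .
\end{align}
For $t\ge p\Delta$ this is at least $\sqrt{pt\Delta}/2$. The two bounds together give $6L\ge\Lambda$.

(c) Put $\mu=\sqrt{t\Delta/p}$, so that $\sqrt{pt\Delta}=p\mu$. The hypothesis says that $\mu\to\infty$ and $\mu/\Delta\to\infty$. The lower bound on $L$ follows from \eqref{eq:Llow}. For the upper bound, fix $b\in(0,1)$. Cycle $\lceil\mu/b\rceil$ times through $\sqrt b\,e_1,\dots,\sqrt b\,e_p$, and then use zeros. By \eqref{eq:cost}, the cost is at most
\begin{align*}
p\lceil\mu/b\rceil\,\chi(b)+p\sum_{0\le j<\mu/b}\frac\Delta{\Delta+jb}+t\,\chi(\Delta/\mu).
\end{align*}
The middle term is at most $p+(p\Delta/b)\log(1+\mu/\Delta)=o(p\mu)$. The other two sum to at most $(1+b/2+o(1))\,p\mu$. Now let $b\to0$.

(d) Write $U^*(p,t)$ for $U^*$. It is nondecreasing in both arguments. Interleaving $j$ copies of a design in orthogonal subspaces gives $U^*(jp,jt)\ge j^{3/2}U^*(p,t)$. Fix $p_0$ and take $j=\lfloor p/p_0\rfloor$. Then
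\begin{align*}
\liminf_{p\to\infty}\,p^{-3/2}U^*(p,\lfloor\tau p\rfloor)\ge p_0^{-3/2}U^*(p_0,\lfloor\tau p_0\rfloor).
\end{align*}
Taking the supremum over $p_0$ proves the claim.

\subsection{Proof of Proposition \ref{prop:sharp}}

Always play $\pm e_1$, with the sign of $\<\hth_{\ell-1},e_1\>$. Then $m_s$ is a $\normal(0,f(s))$ multiple of $e_1$, and $f(s)\ge s/(3t)$ for $s\le t$. As $t\to\infty$,
\begin{align*}
\frac{\sqrt p\,R_t}t=\frac1t\sum_{s<t}\sqrt{\frac{2f(s)}\pi}\ge\frac23\sqrt{\frac2{3\pi}}-o(1)\ge0.307-o(1).
\end{align*}
By \eqref{eq:Ubounds} and $K(\Delta)/\Delta\to5/2$, we have $\sqrt p\,V_t/t\le2/(3\sqrt5)+o(1)\le0.299+o(1)$. Neither error term depends on $p$.

\end{document}
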